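# Finding Globally Best Spots for Hiding and Surveillance in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area that an agent sees in a polygon with holes is a non-smooth, non-convex function of its position. Descent methods reach only local extrema, and known global methods take at least quadratic time in the worst case. We give a randomized near-linear-time algorithm that finds a global minimizer and a global maximizer, up to an additive error of any fixed fraction of the sensing disk. It covers the environment by a near-linear number of convex cells on which the visible area is almost constant, so the number of pronounced local extrema is also near-linear. The analysis rests on a property of arbitrary obstacles in $\mathbb R^d$: the visible volume has almost half a derivative in $L^2$, with a universal bound. In that generality, about $\delta^{1-d}$ line-of-sight tests determine the visible volume uniformly at resolution $\delta$. Two examples show that these exponents are optimal.

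## 1. Introduction

An agent that does not know where its adversary is can judge a position by how much of the adversary's territory it sees. A small value marks a good hiding spot, and a large value a good surveillance post. Among many obstacles, however, a locally optimal position can be a poor one. When the gaps in two distant fences line up, the view changes sharply within a tiny region that has no obstacle near it. Finding the best position therefore appears to require inspecting every such alignment. This paper shows that few alignments can matter, and that those which do can be found without inspecting the rest.

### Literature Review

Ganguli, Cortés and Bullo [8] analyzed the visible area in simple polygons and designed a gradient flow to increase it. Our starting point is the work of Banzal, Cortés and Martínez [1], who treat holes, separate domains for the agent and the adversary, and limited range and field of view. They prove local Lipschitz continuity away from reflex vertices, partition the free space by $O(n^2)$ inflection segments, and propose a randomized descent method aimed at local extrema. Their Lipschitz constant grows with the number $n$ of vertices. Their partition, like the earlier decomposition of [11], is polynomially larger than the input.

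For global maximization within a factor $1-\varepsilon$, Ntafos and Tsoukalas [14] use time $O(n^5/\varepsilon^2)$. Cheong, Efrat and Har-Peled [4] reduce this to near-quadratic time in simple polygons, and give 3SUM-hardness evidence that relative error requires it. They sample targets and overlay their visibility polygons. With holes, this method is at least quadratic even for additive error, since two visibility polygons can already cross $\Omega(n^2)$ times. We know of no earlier subquadratic method with a global guarantee in polygons with holes.

Our tools come from other fields. Section 4 adapts the Fourier proof of the velocity averaging lemma of kinetic theory [10, 6]. Fourier methods have also been applied to shadows in rendering [7] and to visible parts of fractals [15]. The search in Section 5 maintains a list whose length is controlled by an $L^2$ bound, an idea due to Goldreich and Levin [9] and Kushilevitz and Mansour [13]. It trades spatial extent against angular aperture, as do fast Radon and backprojection algorithms [3, 2], which compute every pixel.

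### Statement of Contributions

Our main result, Theorem 6.3, solves the hiding and surveillance problems of [1] globally. For a polygon with holes that has $n$ vertices and diameter $D$, it finds positions whose visible areas are within $\varepsilon D^2$ of the infimum and the supremum in time
$$n\,\varepsilon^{-10}L^{O(1)}.$$
Here $L$ is logarithmic in $n$, $1/\varepsilon$, the inverse failure probability, and the ratio of $D$ to the smallest feature. For a sensor of range $R<D$, the error is $\varepsilon R^2$ and $n$ is replaced by $n+(D/R)^2$. Corollary 6.4 gives a near-linear bound on the number of pronounced local extrema.

Two results for arbitrary obstacles in $\mathbb R^d$ lead to this theorem. Theorem 4.3 gives a modulus of continuity in $L^2$ that does not depend on the environment. Theorem 5.3 recovers the visible volume uniformly at resolution $\delta$ from about $\delta^{1-d}$ line-of-sight tests, although there are $\delta^{-d}$ positions to account for. Section 7 gives matching lower bounds, up to logarithms, for fixed accuracy.

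## 2. Preliminaries

### 2.A. Notation

Let $d\ge2$. Positive constants $C,c$ depend only on $d$ and may change between occurrences. We write $|E|$ for Lebesgue measure, $\mathbb B_r(x)$ for a closed ball, and $\delta_i=2^{-i}$. For a cube $Q$, the concentric cube $t$ times as wide is $tQ$. The oscillation of a function is its supremum minus its infimum.

For $f:\mathbb R^d\to[0,1]$, let $f_\delta(x)$ be its average over $\mathbb B_\delta(x)$. Comparing two balls gives
$$|f_\delta(x)-f_\delta(y)|\le d\,|x-y|/\delta. \tag{2.1}$$
Running times refer to the real RAM with random sampling.

### 2.B. Fans of Directions

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\sigma_I$ be its normalized restriction to a set $I$. The only *fan* of level $0$ is the whole sphere. For $j\ge1$, divide the facets of $[-1,1]^d$ into cubes of side $2^{1-j}$. Their radial projections onto the sphere are the fans of level $j$. Up to null sets, these partitions are nested.

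A fan $I$ of level $j$ has diameter at most $A2^{-j}$, where $A=2\sqrt d$, and $\sigma(I)\ge c2^{-j(d-1)}$. A band of width $t$ about an equator meets it in measure at most $Ct2^{-j(d-2)}$. Hence
$$\sigma_I\{\theta:|\theta\cdot\xi|\le\mu\}\le C2^j\mu/|\xi|\qquad(\xi\ne0,\ \mu>0). \tag{2.2}$$

### 2.C. Visibility in Polygonal Environments

The *free space* is a closed set $\mathcal F\subseteq\mathbb R^d$. The *visibility region* of $x$ is $S(x)=\{y:[x,y]\subseteq\mathcal F\}$. It is empty if $x\notin\mathcal F$.

A *polygon with holes* is a compact planar region bounded by disjoint simple closed polygonal curves. Its vertex set is $\mathrm{Ve}(\mathcal F)$, and its *feature size* is the least distance from a vertex to a non-incident edge. We use two standard facts.

**(F1)** If a compact convex set $T$ contains no vertex, every component of $T\cap\mathcal F$ is convex.

**(F2)** For a fixed direction, cuts through the vertices divide $\mathcal F$ into $O(n)$ trapezoids. Each has two sides on edges and two parallel sides, possibly degenerate, that contain vertices. After $O(n\log n)$ preprocessing, point location and ray shooting in that direction take $O(\log n)$ time [5, 12].

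## 3. Problem Formulation

The agent is confined to $D_1\subseteq\mathcal F$ and the adversary to a Borel set $D_2\subseteq\mathcal F$. The sensor has range $R$ and a Borel field of view $\Phi\subseteq\mathbb S^{d-1}$. Unlimited range in a bounded environment corresponds to $R=\operatorname{diam}\mathcal F$. We choose units so that $R=1$.

Let $K=\{r\theta:0\le r\le1,\ \theta\in\Phi\}$. The normalized *visibility metric* is
$$V(x)=\frac{|S(x)\cap D_2\cap(x+K)|}{|\mathbb B_1(0)|}\in[0,1].$$
Hiding means minimizing $V$ over $D_1$, and surveillance means maximizing it. The average $V_\delta$ is the metric *at resolution* $\delta$. It is the expected value for an agent whose position error is uniform in a ball of radius $\delta$.

A *probe* asks, for two points $x,y$, whether $y\in S(x)\cap D_2$.

Points of $\mathcal F$ are *$\varepsilon$-separated hiding spots* if, on every path in $\mathcal F$ joining two of them, $V$ somewhere exceeds both end values by more than $\varepsilon$. Applying this to $-V$ defines *$\varepsilon$-separated surveillance spots*.

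We address four questions.

- **Q1 (Regularity).** What smoothness of $V$ survives when the obstacles are arbitrary?
- **Q2 (Information).** How many probes determine $V_\delta$ everywhere?
- **Q3 (Global extrema).** How quickly can the best spots in a polygon with holes be found?
- **Q4 (Local extrema).** How many separated spots can such a polygon have?

## 4. Regularity of Visibility Among Arbitrary Obstacles

Here we answer Q1. In polar coordinates, $V(x)=\int u(x,\theta)\,\mathrm d\sigma(\theta)$, where
$$u(x,\theta)=d\,\mathbf 1_\Phi(\theta)\int_0^1\mathbf 1\{x+r\theta\in S(x)\cap D_2\}\,r^{d-1}\,\mathrm dr\in[0,1].$$
Walking towards a visible target does not hide it. This is the only geometric fact used in Sections 4 and 5.

**Lemma 4.1 (Monotonicity along lines of sight).** *For all $x,\theta$ and $t\ge0$,*
$$u(x+t\theta,\theta)\ge u(x,\theta)-d\,t. \tag{4.1}$$

*Proof.* A target seen from $x$ in direction $\theta$ at distance $r\ge t$ is seen from $x+t\theta$ at distance $r-t$. The loss is therefore at most
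$$d\int_0^1\big(r^{d-1}-(r-t)_+^{d-1}\big)\,\mathrm dr=1-(1-t)_+^d\le d\,t.\qquad\blacksquare$$

Inequality (4.1) gives no control across lines of sight. Averaging over directions supplies it. For a fan $I$, put $u^I(x)=\int u(x,\theta)\,\mathrm d\sigma_I(\theta)$.

**Proposition 4.2 (Averaging over a fan).** *Let $u$ be any Borel function with values in $[0,1]$ that satisfies (4.1), and let $B$ be a ball of radius $2d$. For every $\theta$ and $0\le t\le1$,*
$$\int_B|u(x+t\theta,\theta)-u(x,\theta)|\,\mathrm dx\le Ct. \tag{4.2}$$
*For every fan $I$ of level $j$ and $|h|\le\delta\le1$,*
$$\int_B|u^I(x+h)-u^I(x)|^2\,\mathrm dx\le C2^j\delta\log^2(2/\delta). \tag{4.3}$$

*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ within distance $1$ of $B$, and zero beyond distance $2$. Put $f=\chi u$.

*(Variation along lines.)* The function $x\mapsto f(x+t\theta,\theta)-f(x,\theta)$ is at least $-(d+1)t$. It has integral zero and support of measure at most $C$. Its $L^1$ norm is thus at most $Ct$, which proves (4.2). Its absolute value is at most $1$, so Plancherel's theorem in $x$ gives
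$$\int|e^{it\theta\cdot\xi}-1|^2\,|\hat f(\xi,\theta)|^2\,\mathrm d\xi\le Ct. \tag{4.4}$$

*(Splitting by frequency along the line.)* Write $f=\sum_\mu f^{(\mu)}$, with $\mu=1,2,4,\dots$. The piece $f^{(1)}$ retains the frequencies with $|\theta\cdot\xi|\le1$. For $\mu\ge2$, the piece $f^{(\mu)}$ retains those with $\mu/2<|\theta\cdot\xi|\le\mu$. For every $\theta$,
$$\|f^{(\mu)}(\cdot,\theta)\|_2^2\le C/\mu. \tag{4.5}$$
This is immediate for $\mu=1$, and otherwise follows from (4.4) with $t=1/\mu$.

*(Averaging each piece.)* Let $F_\mu=\int f^{(\mu)}\,\mathrm d\sigma_I$. By Cauchy–Schwarz and (2.2),
$$|\hat F_\mu(\xi)|^2\le\frac{C2^j\mu}{|\xi|}\int|\hat f^{(\mu)}(\xi,\theta)|^2\,\mathrm d\sigma_I(\theta).$$
Since $|e^{ih\cdot\xi}-1|^2\le2\delta|\xi|$, inequality (4.5) yields
$$\|F_\mu(\cdot+h)-F_\mu\|_2\le C\sqrt{2^j\delta}.$$
Use this for the at most $\log_2(2/\delta)$ values $\mu\le1/\delta$. For larger $\mu$, use $\|F_\mu\|_2\le C\mu^{-1/2}$, which sums to at most $C\sqrt\delta$. The triangle inequality gives (4.3). ∎

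The case $j=0$ is the following result.

**Theorem 4.3 (Universal regularity of the visibility metric).** *For every closed $\mathcal F\subseteq\mathbb R^d$, every $D_2$ and $\Phi$, every unit ball $B$, and $0<|h|\le1$,*
$$\int_B|V(x+h)-V(x)|^2\,\mathrm dx\le C|h|\log^2(2/|h|).$$
*In particular, $V\in H^s_{\mathrm{loc}}(\mathbb R^d)$ for all $s<1/2$, with bounds independent of the environment.* •

## 5. How Many Lines of Sight Determine the Visibility Metric?

We now address Q2. Given a threshold $\tau>0$, call $x$ *significant at scale* $\delta$ if
$$|V_\delta(x)-V_{2\delta}(x)|\ge\tau.$$
By Theorem 4.3, significant points are rare. Refining a coarse picture of $V$ does not locate them, because a narrow extremum leaves almost no trace at much coarser scales. We instead keep the scale fixed and gradually widen the set of directions.

### 5.A. Locating Significant Points

Consider a unit cube $P$ and a scale $\delta=2^{-m}$. Set
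$$\gamma=\tau/32,\qquad g=\gamma\delta/(5Ad),\qquad \ell_j=2^jg\quad(0\le j\le m).$$
Given a direction $\theta_0$, tile space by *boxes of level $j$*, which have length $\ell_j$ along $\theta_0$ and width $g$ in the other directions. Choose the tilings so that each box of level $j\ge1$ consists of two boxes of level $j-1$. The *axis* of a box joins the centers $a$ and $b=a+\ell_j\theta_0$ of its end faces.

Let $I_j$ be the fan of level $j$ containing $\theta_0$, and define
$$U_j=(u^{I_j})_\delta,\qquad U_j'=(u^{I_j})_{2\delta}.$$
Thus $U_0-U_0'=V_\delta-V_{2\delta}$. Long boxes are tested with narrow fans, and short boxes with wide fans.

> **Fan Search (one round)**
>
> 1. Draw $\theta_0$ from $\sigma$. Start with the boxes of level $m$ that meet $P$.
> 2. For $j=m,m-1,\dots,0$:
>    - For each current box, estimate $U_j(a),U_j(b),U_j'(a),U_j'(b)$ to within $\gamma$.
>    - Discard the box if the four estimates lie in an interval of length $11\gamma$.
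>    - If $j>0$, replace each remaining box by its two halves.
> 3. Return the centers of the remaining boxes.

**Proposition 5.1 (Fan Search finds all significant points).** *Let $P$ be a cube of side $s\le1$, let $\delta=2^{-m}s$ with $m\ge1$, and let $\tau,p\in(0,1/2)$. Put $L=\log(2^m/(\tau p))$. With probability at least $1-p$, the points returned in $\lceil CL/\tau\rceil$ rounds come within distance $\delta$ of every point of $P$ that is significant at scale $\delta$. Moreover:*

1. *at most $C2^{m(d-1)}\tau^{-d-3}L^3$ points are returned;*
2. *at most $C2^{m(d-1)}\tau^{-d-5}L^5$ probes and operations are used;*
3. *the probes have at most $C\tau^{-3}L^3$ directions, which can be drawn without knowing $P$.*

*Proof.* Replacing $u(x,\theta)$ by $u(x_0+sx,\theta)$ preserves (4.1). We therefore describe the case $s=1$.

*(Accuracy of the estimates.)* Draw $\theta$ from $\sigma_{I_j}$, draw $z$ uniformly from the unit ball, and draw $r\in[0,1]$ with density $d\,r^{d-1}$. Then $U_j(a)$ is the probability that $\theta\in\Phi$ and the probe from $a+\delta z$, in direction $\theta$ and of length $r$, is positive. For $U_j'(a)$, replace $\delta$ by $2\delta$.

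At each level of each round, draw $\lceil C\gamma^{-2}L\rceil$ triples $(\theta,z,r)$ and use them for all boxes. There are at most $Cg^{-d}$ possible boxes per level. By Hoeffding's inequality and a union bound, all estimates are accurate to within $\gamma$ with probability at least $1-p/2$. Call this event $\mathcal E$.

*(The ends of a box control its interior.)* Let $w$ be $u_\delta$ or $u_{2\delta}$, where the average is taken in $x$. For $\theta\in I_j$, we claim that
$$w(y,\theta)\ge w(x,\theta)-\gamma\quad\text{if }|y-x-t\theta_0|\le3Ag\text{ for some }t\in[0,\ell_j]. \tag{5.1}$$
Indeed, $t\le g/\delta$, and $|y-x-t\theta|\le3Ag+\ell_jA2^{-j}=4Ag$. By (4.1) and (2.1), the loss is at most $d(1+4A)g/\delta\le\gamma$.

Averaging over $I_j$ shows that, for $U\in\{U_j,U_j'\}$ and every $x$ in a box of level $j$,
$$U(a)-\gamma\le U(x)\le U(b)+\gamma. \tag{5.2}$$
On $\mathcal E$, the four true values for a discarded box lie in an interval of length $13\gamma$. Hence
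$$|U_j-U_j'|\le15\gamma<\tau/2\quad\text{throughout a discarded box.} \tag{5.3}$$

*(Significant points survive.)* Fix a significant $x\in P$ and let $M_j=U_j(x)-U_j'(x)$. As a function of the random direction $\theta_0$, this is the conditional expectation of $u_\delta(x,\theta_0)-u_{2\delta}(x,\theta_0)$ given $I_j$. Thus $M_0,\dots,M_m$ is a martingale bounded by $1$ in absolute value.

After a change of sign, $M_0\ge\tau$. Stop the martingale when it first falls below $\tau/2$. Optional stopping gives
$$\tau\le\tau/2+\mathbb P(M_j\ge\tau/2\text{ for all }j).$$
The last event therefore has probability at least $\tau/2$. When both it and $\mathcal E$ occur, (5.3) shows that no box containing $x$ is discarded. The round then returns a point within $\delta/2$ of $x$.

The significant points of $P$ have a $\delta/2$-dense subset of size at most $C\delta^{-d}$. With probability at least $1-p/2$, the martingale event occurs in some round for each member of this subset. This proves the covering assertion.

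*(Few boxes have a large increment.)* Call a box of level $j$ *steep* if $U(b)-U(a)\ge3\gamma$ for $U=U_j$ or $U=U_j'$, and let $w$ be the corresponding function in (5.1). Take any $x$ in the translate of this box by $-\ell_j\theta_0$. For $\theta\in I_j$, two applications of (5.1) give
$$w(a,\theta)\ge w(x,\theta)-\gamma,\qquad w(x+2\ell_j\theta,\theta)\ge w(b,\theta)-\gamma.$$
Consequently,
$$\int|w(x+2\ell_j\theta,\theta)-w(x,\theta)|\,\mathrm d\sigma_{I_j}(\theta)\ge\gamma.$$
All boxes considered, and these translates, lie in one ball $B$ of radius $2d$. By (4.2), averaged over translations, the left side has integral at most $C\ell_j$ over $B$. Each box has volume $\ell_jg^{d-1}$. There are therefore at most $C\gamma^{-1}g^{1-d}\le C\gamma^{-d}\delta^{1-d}$ steep boxes. The same bound holds for the number of initial boxes.

*(Few other boxes are kept.)* Suppose that $\mathcal E$ holds and that a box is kept but is not steep. Its four true values span more than $9\gamma$. By (5.2), both $U(a)$ and $U(b)$ are within $4\gamma$ of $U(x)$, for every $x$ in the box and both choices of $U$. Hence $|U_j-U_j'|>\gamma$ throughout the box. On the other hand, (4.3) gives
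$$\int_B|U_j-U_j'|^2\le C2^j\delta L^2.$$
Each box has volume $2^jg^d$, so the factors $2^j$ cancel. There are at most $C\gamma^{-d-2}\delta^{1-d}L^2$ such boxes at every level.

Multiplying by the number of rounds gives (1). Multiplying further by the numbers of levels and samples gives (2). We abort if these bounds are exceeded, which does not happen on $\mathcal E$. Assertion (3) holds because all boxes share their samples. ∎

### 5.B. From Significant Points to a Map

Fix an integer $J\ge1$ and a small power of two $\varepsilon$, and set $\tau=\varepsilon/J$. Suppose finite lists $Z_1,\dots,Z_J$ are given. A point $y$ is *resolved down to* $\delta_l$ if $\operatorname{dist}(y,Z_i)\le\delta_i$ for every $1\le i\le l$ such that $y$ is significant at scale $\delta_i$.

Begin with a finite grid of cubes of side $\varepsilon$. Split a cube $Q$ into its $2^d$ children whenever, for some $i$,
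$$\operatorname{side}(Q)>\varepsilon\delta_i\quad\text{and}\quad\operatorname{dist}(Q,Z_i)\le2\delta_i. \tag{5.4}$$
Call the final cubes *leaves*. Each has side $\varepsilon\delta_k$ for some $0\le k\le J$.

**Lemma 5.2 (Refinement).** *Each listed point causes at most $C(\varepsilon^{-d}+J)$ splits. Let $Q$ be a leaf with center $c_Q$ and side $\varepsilon\delta_k$, and let $k\le l\le J$. If $y$ is resolved down to $\delta_l$ and $\operatorname{dist}(y,Q)\le\min\{\delta_l,\varepsilon\delta_k\}$, then*
$$|V_{\delta_l}(y)-V_{\delta_k}(c_Q)|\le C\varepsilon.$$

*Proof.* A point of $Z_i$ is within $2\delta_i$ of at most $C(1+\delta_i/s)^d$ cubes of side $s$. Summing over dyadic $s\in(\varepsilon\delta_i,\varepsilon]$ proves the first assertion.

For $k<i\le l$, the leaf $Q$ fails (5.4), so $\operatorname{dist}(y,Z_i)>2\delta_i-\delta_l\ge\delta_i$. Thus $y$ is not significant at any of these scales, and $|V_{\delta_l}(y)-V_{\delta_k}(y)|\le J\tau=\varepsilon$. Finally, apply (2.1) to $V_{\delta_k}$. ∎

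**Theorem 5.3 (Uniform recovery from few probes).** *Let $\mathcal F\subseteq\mathbb R^d$ be any closed set and let $P$ be a unit cube. Let $\delta=2^{-J}$ with $J\ge1$, let $\varepsilon,p\in(0,1/2)$, and put $L=\log(1/(\delta\varepsilon p))$. With*
$$O\big(\delta^{1-d}\,\varepsilon^{-2d-5}L^C\big)$$
*probes and operations, one can construct a piecewise constant function $\widetilde V$, given by its values on a list of cubes, such that $\sup_P|\widetilde V-V_\delta|\le\varepsilon$ with probability at least $1-p$.*

*Proof.* It suffices to obtain error $C\varepsilon$ when $\varepsilon$ is a small power of two. Compute $Z_i$ by Proposition 5.1 at each scale $\delta_i$, with failure probability $p/(2J)$. If all searches succeed, every point of $P$ is resolved down to $\delta$.

By Lemma 5.2, there are $O(\delta^{1-d}\varepsilon^{-2d-3}L^C)$ leaves, and $V_\delta$ has oscillation at most $C\varepsilon$ on each. Estimate $V_\delta$ at each center with $C\varepsilon^{-2}L$ fresh probes. With probability at least $1-p/2$, all these estimates are accurate to within $\varepsilon$. ∎

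## 6. Finding Globally Best Spots in Polygons with Holes

We turn to Q3 and Q4, which concern $V$ itself, without smoothing. Let $\mathcal F$ be a polygon with holes, let $D_1,D_2\subseteq\mathcal F$ be nonempty closed polygonal regions, and let $\Phi$ be an arc or the whole circle. Let $n$ be the total number of vertices of the three regions, and let $\kappa\le1$ be a positive lower bound on the feature size of $\mathcal F$. For $\varepsilon,p\in(0,1/2)$, set
$$N=\lceil\operatorname{diam}\mathcal F\rceil^2,\qquad L=\log\frac{nN}{\varepsilon\kappa p}.$$
After a translation, $N$ unit grid squares cover $\mathcal F$. For unlimited range, $N=1$. Unless stated otherwise, vertices and edges are those of $\mathcal F$.

### 6.A. A Near-Linear Cover of the Free Space

The next estimate is an integrated form of the gradient bounds in [8, 1].

**Lemma 6.1 (Change of visibility along a segment).** *If $[x,x']\subseteq\mathcal F$ contains no vertex, then*
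$$|V(x)-V(x')|\le C|x-x'|+\sum_v\angle xvx',$$
*where $v$ ranges over the vertices within distance $1$ of $[x,x']$.*

*Proof.* The symmetric difference of $x+K$ and $x'+K$ has area at most $C|x-x'|$. Let $y$ lie in both sets and be visible from exactly one of $x,x'$. By (F1), the triangle $xx'y$ contains a vertex $v$. This vertex lies on a segment of length at most $1$ from $y$ to $[x,x']$. So $y$ lies in the unit sector at $v$ opposite to $[x,x']$, whose area is $\frac12\angle xvx'$. ∎

**Theorem 6.2 (Cover by cells of almost constant visibility).** *In time $O((n+N)\varepsilon^{-8}L^C)$, one can construct at most that many convex polygons in $\mathcal F$, called cells and possibly degenerate, such that the following hold with probability at least $1-p$.*

1. *The cells cover $\mathcal F$. Each contains at most one vertex, which is then one of its corners.*
2. *For each cell $E$, the oscillation of $V$ on $E\setminus\mathrm{Ve}(\mathcal F)$ is at most $\varepsilon$.*
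3. *The boundary of $E$ relative to $\mathcal F$ is covered by $O(1)$ segments in $E$, called seams. Altogether, the seams have $O(1/\varepsilon)$ directions.*

*Proof.* It again suffices to obtain oscillation $C\varepsilon$ when $\varepsilon$ is a sufficiently small power of two. Let $\eta$ be the largest power of two not exceeding $\varepsilon\kappa/n$. Let $J$ be the least integer with $\delta_J\le\varepsilon\eta/(4n)$. Then $J=O(L)$. Put $\tau=\varepsilon/J$.

*(Searching to a depth set by the density of vertices.)* For a dyadic square $P$ of side $s_P\in[\delta_J,1]$, let $n(P)$ count the vertices in $7P$. Add $1$ to this count for each of the $N$ unit squares. Then
$$\sum_Pn(P)\le N+64n(J+1).$$
For each $P$ with $n(P)\ge1$, consider every $i\in\{1,\dots,J\}$ such that
$$\delta_i\ge\frac{\varepsilon s_P}{4J\,n(P)}. \tag{6.1}$$
If $\delta_i<s_P$, run Fan Search in $P$ at scale $\delta_i$ and add its output to $Z_i$. Otherwise, add the center of $P$ to $Z_i$. Also add all vertices to every $Z_i$. Divide the failure probability equally among the searches, and assume from now on that they all succeed.

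By (6.1) and Proposition 5.1, the searches in $P$ return $O(n(P)\varepsilon^{-6}L^C)$ points and use $O(n(P)\varepsilon^{-8}L^C)$ probes. Let searches with the same $s_P$ and $i$ share their random choices. This does not affect the union bound, and only $O(\varepsilon^{-3}L^C)$ probe directions then occur. Preprocess each direction by (F2), and preprocess $D_2$ for point location. Every probe now takes $O(\log n)$ time.

Divide the $N$ unit squares into squares of side $\varepsilon$ and refine by (5.4). By Lemma 5.2, there are $O((n+N)\varepsilon^{-8}L^C)$ leaves. We construct three kinds of cells.

*(Vertex cells.)* Within the square of side $4\eta$ centered at a vertex $v$, the free space is a wedge. Cut it by segments from $v$ to $4/\varepsilon$ equally spaced points on the boundary of the square, including its corners. The resulting triangles are cells.

Two points of one triangle, other than $v$, subtend an angle at most $2\varepsilon$ at $v$. At any other vertex they subtend at most $C\eta/\kappa$. Lemma 6.1 bounds the oscillation by $C(\varepsilon+n\eta/\kappa)\le C\varepsilon$.

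A leaf at distance less than $\eta$ from a vertex has side at most $\varepsilon\eta$, by (5.4). Its free part is therefore covered by vertex cells. Call all other leaves *regular*. A regular leaf $Q$ of side $s$ satisfies
$$\operatorname{dist}(Q,\mathrm{Ve}(\mathcal F))\ge\rho:=s/\varepsilon,\qquad\rho\le1. \tag{6.2}$$
The distance bound is immediate if $\rho\le\eta$. Otherwise, it holds because $Q$ fails (5.4) at the scale $\delta_i=\rho/2$.

*(Corridor cells.)* Let $T$ be a trapezoid of the vertical decomposition, with horizontal extent $[a,b]$ and height $H(t)$ at abscissa $t$. Put $r(t)=\min\{1,t-a,b-t\}$. For an absolute constant $C_0$ chosen below, take the cell
$$\{x\in T:H(x_1)\le C_0\varepsilon\,r(x_1)\},$$
if it is nonempty. Since $H$ is affine and $r$ is concave, this is a sub-trapezoid. It meets a vertical side of $T$ only if that side is a single vertex.

For any other point $x$ of the cell, write $H=H(x_1)$ and $r=r(x_1)$. The part of $T$ over $[x_1-r,x_1+r]$ has area $2rH\le C\varepsilon$. Everything else visible from $x$ is seen through its two vertical sides. Each has length at most $2H$, and so subtends an angle at most $2H/r\le C\varepsilon$. Hence $V(x)\le C\varepsilon$.

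Do the same with the horizontal decomposition. This gives $O(n)$ corridor cells in all.

*(Leaf cells, and completeness of the cover.)* Let $Q$ be a regular leaf of side $s$. If no edge meets $5Q$, call $5Q$ an *outer piece* when it lies in $\mathcal F$.

Suppose instead that some edges meet $5Q$. By (6.2), they extend a distance at least $\rho-4s$ in both directions. Being disjoint, they are parallel up to an angle $C\varepsilon$. After possibly exchanging the axes, they are therefore graphs with slopes in $[-2,2]$ over the interval $W$ of half-length $\rho/10$ centered at the abscissa of $c_Q$.

These graphs are ordered. Let $e_-$ be the lowest and $e_+$ the highest. Both occur among the first edges met by the eight rays from the corners of $5Q$ along its sides, so they are found in $O(\log n)$ time. If the free side of $e_-$ is below it, the part of $5Q$ on or below $e_-$ is an outer piece. Define an outer piece above $e_+$ in the same way. Outer pieces are convex and lie in $\mathcal F$. Their intersections with $Q$ are the *leaf cells*.

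Any remaining point $x\in Q\cap\mathcal F$ belongs to a trapezoid that, over $W$, lies between $e_-$ and $e_+$. Its height at $x$ is at most $Cs$. The region between $e_-$ and $e_+$ over $W$ lies within distance $\rho/2$ of $c_Q$, so it contains no vertex. The trapezoid therefore extends over all of $W$, and $r(x_1)\ge\rho/20$. Since $s=\varepsilon\rho$, the point $x$ lies in a corridor cell once $C_0$ is large enough.

This proves (1). Assertion (3), the number of cells and the running time follow from the construction. It remains to bound the oscillation on a leaf cell.

*(The searches reach the Lipschitz scale.)* For a regular leaf $Q$ of side $s=\varepsilon\delta_k$, put
$$\Lambda=1+\sum_{v:\ \operatorname{dist}(v,Q)\le2}\frac1{\operatorname{dist}(v,Q)}.$$
By Lemma 6.1 and (6.2), $V$ is $C\Lambda$-Lipschitz on each outer piece. Let $\delta_l$ be the largest power of two not exceeding $\varepsilon/\Lambda$. Since $\Lambda\le2n/\eta$, we have $l\le J$.

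We claim that every $y\in\mathcal F$ with $\operatorname{dist}(y,Q)\le s$ is resolved down to $\delta_l$. Let $P_0\supset\dots\supset P_J$ be dyadic squares containing $y$, where $P_0$ is one of the $N$ unit squares. For each vertex $v$ counted in $\Lambda$, choose $j\in\{0,\dots,J\}$ with
$$\delta_j<\operatorname{dist}(v,Q)\le2\delta_j.$$
By (6.2), $|y-v|\le\operatorname{dist}(v,Q)+3s\le3\delta_j$, so $v\in7P_j$. It follows that
$$\Lambda\le\sum_{j=0}^Jn(P_j)/\delta_j.$$
Some $j$ therefore has $n(P_j)/\delta_j\ge\Lambda/(2J)$. For this square, the right side of (6.1) is at most $\varepsilon/(2\Lambda)<\delta_l$. All scales down to $\delta_l$ were thus handled in $P_j$, which proves the claim.

*(Oscillation on a leaf cell.)* If $s<\delta_l$, the Lipschitz bound gives oscillation at most $C\Lambda s\le C\varepsilon$.

Otherwise, take $x$ in the leaf cell. Move it a distance $\delta_l$ along the inward normal of the edge bounding its outer piece, and call the result $y$. If there is no such edge, let $y=x$. Since $\delta_l\le s$, the ball $\mathbb B_{\delta_l}(y)$ lies in the outer piece. Hence
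$$|V(x)-V_{\delta_l}(y)|\le C\Lambda\delta_l\le C\varepsilon.$$
The claim and Lemma 5.2 give $|V_{\delta_l}(y)-V_{\delta_k}(c_Q)|\le C\varepsilon$. The value $V_{\delta_k}(c_Q)$ does not depend on $x$, which proves (2). ∎

### 6.B. Global and Local Extrema

We can now answer Q3.

**Theorem 6.3 (Globally best spots in near-linear time).** *In time $O((n+N)\varepsilon^{-10}L^C)$, a randomized algorithm finds $x_{\rm h},x_{\rm s}\in D_1$ such that, with probability at least $1-p$,*
$$V(x_{\rm h})\le\inf_{D_1}V+\varepsilon,\qquad V(x_{\rm s})\ge\sup_{D_1}V-\varepsilon.$$

*Proof.* Apply Theorem 6.2 with accuracy $\varepsilon/3$ and failure probability $p/2$. Form a candidate set $X\subseteq D_1$ consisting of:

- the vertices of $D_1$;
- the vertices of $\mathcal F$ that lie in $D_1$;
- one point of $D_1\setminus\mathrm{Ve}(\mathcal F)$ on every seam that has one.

For the last kind, start at an end of the seam that is not a vertex of $\mathcal F$. Use point location in $D_1$ and, if necessary, shoot a ray along the seam. Only $O(1/\varepsilon)$ directions need preprocessing.

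Suppose that a cell $E$ meets $D_1\setminus\mathrm{Ve}(\mathcal F)$. Since $E$ contains at most one vertex of $\mathcal F$, the convex hull of $E\cap D_1$ has an extreme point $z\notin\mathrm{Ve}(\mathcal F)$. If $z$ lies on a seam, that seam supplies a candidate. Otherwise $E$ coincides with $\mathcal F$ near $z$. Then $E\cap D_1$ coincides with $D_1$ near $z$, and the extreme point $z$ must be a vertex of $D_1$.

In both cases, $E\setminus\mathrm{Ve}(\mathcal F)$ contains a candidate. Every value of $V$ on $D_1$ is therefore within $\varepsilon/3$ of a value on $X$.

Estimate $V$ at all candidates with the same $C\varepsilon^{-2}L$ fresh samples of a direction and a distance. With probability at least $1-p/2$, all errors are at most $\varepsilon/3$. By (F2), this takes the stated time. Return the candidates with the smallest and largest estimates. ∎

The cover also answers Q4.

**Corollary 6.4 (Few pronounced extrema).** *Every family of $\varepsilon$-separated hiding spots, or of $\varepsilon$-separated surveillance spots, has size*
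$$O\Big((n+N)\,\varepsilon^{-8}\log^C\frac{nN}{\varepsilon\kappa}\Big).$$

*Proof.* Theorem 6.2 with $p=1/4$ shows that a cover of this size exists. Two non-vertex points of one cell are joined by a segment on which $V$ has oscillation at most $\varepsilon$. Apart from at most $n$ vertices, the family therefore has at most one point per cell. ∎

**Remark 6.5 (Headings and relative error).** Rotating the arc $\Phi$ by an angle $t$ changes $V$ by at most $|t|$. Trying $O(1/\varepsilon)$ headings therefore optimizes position and heading together. If $\sup_{D_1}V\ge\beta$, running the algorithm with accuracy $\varepsilon\beta$ gives a surveillance spot within a factor $1-\varepsilon$ of the best. •

## 7. Examples

Two environments show that the exponents of $\delta$, $n$ and $|h|$ above cannot be improved. Both use a full field of view.

### 7.A. A Hidden Booth

Let $\delta\le1/4$, choose $z$ uniformly in the unit cube, and set
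$$\mathcal F=D_2=\mathbb R^d\setminus\{x:\delta<|x-z|<2\delta\}.$$
Then $V_\delta(z)=\delta^d$. Every point outside $\mathbb B_{2\delta}(z)$ sees a half-ball, so $V_\delta\ge1/2$ outside $\mathbb B_{3\delta}(z)$.

Consider an algorithm that uses $q$ probes to minimize $V_\delta$ within $1/4$. Fix its random choices and answer every probe positively. This determines $q$ segments and an output point. If none of them comes within $3\delta$ of $z$, the true run is identical and fails. The success probability is thus at most $C(q+1)\delta^{d-1}$. Hence $\Omega(\delta^{1-d})$ probes are necessary, matching Theorem 5.3 up to logarithms for fixed accuracy.

### 7.B. Two Fences

Take the room $[-4,4]^2$, unlimited range, and $D_2=[-1,1]\times[3,4]$. Rescaling to $R=1$ changes only constants. For a large integer $m$ and $k=1,2$, insert the rectangular holes
$$\big(k(i+\tfrac12)/m,\ k(i+1)/m\big)\times(k,\ k+m^{-2}),\qquad i\in\mathbb Z,$$
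that lie in $|x_1|\le3$. Then $n=\Theta(m)$, and the feature size is of order $m^{-2}$.

Place the observer at $x=(x_0+X/m,\ Y/m)$, where $x_0\in(2/m)\mathbb Z\cap[-1,1]$ and $|X|,|Y|\le2$. Up to an error $O(1/m)$ caused by the thickness, a ray towards $D_2$ in direction $(q,1)$ passes fence $k$ when
$$mq+(X-Yq)/k\in[0,\tfrac12]\pmod1.$$
Let $T(t)=\frac12-\operatorname{dist}(t,\mathbb Z)$. On each $q$-interval of length $1/m$, the fraction of rays passing both fences is $T((X-Yq)/2)+O(1/m)$. Consequently,
$$V(x)=\int w_{x_0}(q)\,T\Big(\frac{X-Yq}2\Big)\,\mathrm dq+O(1/m),$$
where $w_{x_0}(q)$ is a fixed multiple of $\int_3^4\mathbf 1\{|x_0+tq|\le1\}\,t\,\mathrm dt$. The weights $w_{x_0}$ have uniformly bounded support and variation, and their integral does not depend on $x_0$.

The main term vanishes at $(X,Y)=(1,0)$ and takes its largest possible value at $(0,0)$. On the circle of radius $1/2$ about either point, it differs strictly from the central value. By compactness, the difference is at least some $c>0$, uniformly in $x_0$.

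For large $m$, there are therefore $\Omega(n)$ hiding spots and $\Omega(n)$ surveillance spots that are $c/2$-separated, all at distance at least $1$ from every obstacle. This matches Corollary 6.4 up to logarithms for fixed accuracy.

Moreover, for $h=(1/m,0)$, the difference $|V(x+h)-V(x)|$ is bounded below by a positive constant on $\Omega(m)$ disjoint disks of radius $c/m$. Its squared integral is at least $c|h|$. So the exponent in Theorem 4.3 is optimal even far from the obstacles.

## 8. Conclusions

We have shown that visibility has a regularity that no arrangement of obstacles can destroy, and that this regularity makes global search fast. In polygons with holes, it gives near-linear bounds both for the time to find the best spots and for the number of pronounced local extrema. The guarantees are additive and depend polylogarithmically on the feature size. The powers of $1/\varepsilon$ are large, and we do not claim that they are optimal. It remains open to determine them, to remove the dependence on the feature size, and to derandomize Fan Search.
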